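# Minimum-Landing-Error Powered Descent Can Circle the Landing Site Infinitely Often

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a lander cannot reach its target, minimum-landing-error guidance selects the closest site that can be approached within a glide-slope cone. In this paper, we ask how many times the optimal trajectory can circle that site. For the standard point-mass model with bounded thrust and decreasing mass, the number can be infinite. Suppose that the initial thrust-to-weight ratio lies between one and an explicit function of the glide-slope angle $\gamma$. It is proven that, for an open set of initial states, the unique optimal trajectory slides down the cone at full thrust, makes infinitely many turns in finite time, and lands with fuel left. No other trajectory reaches the same site. The bound on the ratio is $\sec\gamma$ for $\gamma\le19.4^\circ$ and is infinite for $\gamma\ge64.7^\circ$. It is then shown that the bound is exact among trajectories that are limited by thrust up to touchdown and finish by sliding on the cone.

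## Nomenclature

| Symbol | Meaning |
|---|---|
| $a(t)$ | acceleration produced by continuous full thrust |
| $\mathbf e_1$, $\mathbf g=-g\mathbf e_1$ | vertical unit vector, gravity |
| $K$, $K^*$ | glide-slope cone and its dual |
| $\mathbf p$, $\boldsymbol\nu$ | primer vector, glide-slope multiplier |
| $\mathbf q$ | landing site |
| $\mathbf u$ | thrust acceleration |
| $w$, $w_*$ | initial weight-to-thrust ratio and its threshold |
| $\mathbf x$, $\theta$ | position relative to the site, bearing from the site |
| $\gamma$ | glide-slope angle |
| $\rho_1$, $\rho_2$ | thrust bounds |
| $\tau$ | time to go |
| $(\cdot)_h$ | horizontal part of a vector |

## I. Introduction

A planetary lander may begin its powered descent in a state from which the target is out of reach. Blackmore, Açıkmeşe, and Scharf [1] extended the convex approach of [2] to this case. Their algorithm first minimizes the landing error and then minimizes fuel at that error. The glide-slope cone is attached to the site at which the lander comes to rest, so the optimizer moves the cone as well as the trajectory. It can therefore move the site toward the target until the engine is only just able to keep the lander inside the cone. We study the trajectories that result.

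Earlier work suggests that optimal descents are simple. The main theorem of [1] assumes at most one contact with the cone before touchdown. That paper reports this behavior in all of its Mars cases, while noting that boundary arcs can be constructed. Leparoux, Hérissé, and Jean [3] determined the structure of the thrust magnitude under glide-slope and pointing constraints. For constant mass and a flat altitude constraint, they also showed that there are at most three contacts. Frenkel and Shaferman [4] derived an analytic guidance law for a quadratic cost and a pyramidal constraint, with one arc on a face and one on an edge. To our knowledge, the rotation of a minimum-landing-error trajectory about its landing site has not been examined.

In this paper, we show that this rotation can be infinite. We call such a trajectory a *corkscrew*. For a lander whose maximum thrust exceeds its initial weight, we prove three results.

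1) Consider a solution of the relaxed problem that misses the target and has fuel left. If the data are not planar and more than one site is reachable, then either the landing error is already decided before touchdown or the solution is a corkscrew (Theorem 1).

2) Below an explicit thrust-to-weight ratio, the unique solution is a corkscrew for an open set of initial states (Theorem 2). For steep glide slopes this applies to every such lander.

3) This ratio is exact for corkscrews that are limited by thrust up to touchdown and finish by sliding on the cone. Without the sliding assumption we obtain a weaker necessary condition (Theorem 3).

Optimal logarithmic spirals are known for the Fuller problem with control in a disk [5,6] and for perturbations of it [7]. Spiral extremals also occur in rocket attitude control [8]. Those spirals approach singular extremals of second order. Infinitely many junctions are also known to arise at third-order state constraints [9]. The spirals found here come from the apex of a second-order constraint. Each is the only feasible path to its site, so no change in the second-stage cost can remove it. We borrow the use of rescaling and invariant manifolds from [7].

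This paper is organized as follows. Section II reviews the guidance problem. Section III analyzes landings that are limited by thrust. Section IV constructs the corkscrews and gives the necessary conditions. Section V evaluates the results for a Mars lander, and Sec. VI concludes.

## II. Review of Minimum-Landing-Error Guidance

The target is at the origin. For $0<\gamma<\pi/2$, let

$$K=\{\mathbf y:\ \mathbf e_1\cdot\mathbf y\ge\|\mathbf y_h\|\tan\gamma\}$$

The dual cone $K^*$ consists of the vectors within an angle $\gamma$ of $\mathbf e_1$. The following are Problems 3 and 4 of [1].

*Problem 1 (nonconvex minimum-landing-error problem).* Minimize $\|\mathbf q\|$ over $t_f$, $\mathbf T_c(\cdot)$, and $\Gamma(\cdot)$, subject to

$$\ddot{\mathbf r}=\mathbf g+\mathbf T_c/m,\qquad \dot m=-\alpha\Gamma,\qquad \|\mathbf T_c\|=\Gamma,\qquad \rho_1\le\Gamma\le\rho_2$$

$$\mathbf r(t)-\mathbf q\in K,\qquad m(0)=m_{\rm wet},\qquad m(t_f)\ge m_{\rm dry}$$

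$$\mathbf r(0)=\mathbf r_0,\quad \dot{\mathbf r}(0)=\dot{\mathbf r}_0,\quad \mathbf r(t_f)=\mathbf q,\quad \mathbf e_1\cdot\mathbf q=0,\quad \dot{\mathbf r}(t_f)=\mathbf 0$$

*Problem 2 (relaxed minimum-landing-error problem).* This is Problem 1 with $\|\mathbf T_c\|=\Gamma$ replaced by $\|\mathbf T_c\|\le\Gamma$.

Throughout, $\alpha>0$, $0<\rho_1\le\rho_2$, $0<m_{\rm dry}<m_{\rm wet}$, the initial altitude is positive, and

$$w\triangleq m_{\rm wet}\,g/\rho_2<1$$

A *trajectory* is a feasible solution of Problem 2. We end each trajectory the first time it reaches $\mathbf q$. This preserves feasibility, because a differentiable path in $K$ has zero velocity at the apex. When comparing trajectories, we set $\mathbf r=\mathbf q$ after touchdown.

Write $\mathbf u=\ddot{\mathbf r}-\mathbf g$. Since $m\ge m_{\rm wet}-\alpha\rho_2t$ and $w<1$, every trajectory satisfies

$$\|\mathbf u(t)\|\le a(t)\triangleq\frac{\rho_2}{m_{\rm wet}-\alpha\rho_2t}\tag{1}$$

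before and after touchdown, as long as the denominator is positive.

Let $\tau=t_f-t$ and $\mathbf x=\mathbf r-\mathbf q$. Primes on functions of time denote $d/d\tau$. The *bearing* $\theta$ is the polar angle of $\mathbf x_h$.

*Definition 1.* A trajectory is a *corkscrew* if $\mathbf x_h\ne\mathbf 0$ for $t<t_f$ and its bearing is strictly monotone and unbounded.

## III. Landings Limited by Thrust

### A. Certificates of Optimality

The next definition is the abnormal form of the maximum principle, in which fuel has no price. We prove directly the facts about it that we need.

*Definition 2.* A *certificate* for a trajectory $\mathbf r^*$ is a nonzero finite $K^*$-valued measure $\boldsymbol\nu$ on $[0,t_f]$ with the following property. Let

$$t_c=\max\operatorname{supp}\boldsymbol\nu,\qquad \mathbf p(t)=\int_{[t,t_f]}(t'-t)\,d\boldsymbol\nu(t'),\qquad \bar{\boldsymbol\nu}=\boldsymbol\nu([0,t_f])$$

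Then $\int(\mathbf r^*-\mathbf q^*)\cdot d\boldsymbol\nu=0$ and, almost everywhere on $[0,t_c]$,

$$\Gamma^*=\rho_2,\qquad \mathbf u^*=a\,\mathbf p/\|\mathbf p\|$$

The trajectory is *critical*, or limited by thrust up to touchdown, if it has a certificate with $t_c=t_f$.

Note that $\mathbf p\in K^*\setminus\{\mathbf 0\}$ on $[0,t_c)$.

*Lemma 1.* Let $\boldsymbol\nu$ be a certificate for $\mathbf r^*$, and let $\mathbf q$ be a point on the surface. Suppose that a path $\mathbf r$ from the same initial state satisfies Eq. (1) and $\mathbf r-\mathbf q\in K$ on $[0,t_c]$. Then

$$\bar{\boldsymbol\nu}\cdot(\mathbf q-\mathbf q^*)\le0$$

Equality implies that $\mathbf q=\mathbf q^*$ and that $\mathbf r=\mathbf r^*$ on $[0,t_c]$.

*Proof:* Fubini's theorem gives $\int(\mathbf r-\mathbf r^*)\cdot d\boldsymbol\nu=\int\mathbf p\cdot(\mathbf u-\mathbf u^*)\,dt$. Hence

$$\bar{\boldsymbol\nu}\cdot(\mathbf q^*-\mathbf q)=\int(\mathbf r-\mathbf q)\cdot d\boldsymbol\nu+\int_0^{t_c}\mathbf p\cdot(\mathbf u^*-\mathbf u)\,dt\tag{2}$$

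The first term is nonnegative. So is the second, because

$$\mathbf p\cdot(\mathbf u^*-\mathbf u)\ge\frac{\|\mathbf p\|}{2a}\|\mathbf u-\mathbf u^*\|^2\tag{3}$$

If both terms vanish, then $\mathbf r=\mathbf r^*$ on $[0,t_c]$. In addition, at some time the vectors $\mathbf r^*-\mathbf q$ and $\mathbf r^*-\mathbf q^*$ of $K$ are orthogonal to the same nonzero vector of $K^*$. They lie on one ray and have the same height, so they are equal. □

In particular, a critical trajectory is the only trajectory to its site. If also $\bar{\boldsymbol\nu}_h=-c\,\mathbf q^*$ with $c>0$, then every other trajectory has $\mathbf q\cdot\mathbf q^*>\|\mathbf q^*\|^2$. In that case $\mathbf r^*$ is the unique solution of both Problems 1 and 2.

*Lemma 2.* Let $\mathbf r^*$ solve Problem 2 with $\mathbf q^*\ne\mathbf 0$ and $m(t_f)>m_{\rm dry}$. Then it has a certificate with $\bar{\boldsymbol\nu}_h=-c\,\mathbf q^*$ for some $c\ge0$. If more than one site is reachable, then $c>0$.

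*Proof:* Let $\Gamma=(1-\vartheta)\Gamma^*+\vartheta\rho_2$, with $\vartheta>0$ so small that the corresponding mass $m$ still exceeds $m_{\rm dry}$ at $t_f$. Put $\sigma=\Gamma/m\ge\Gamma^*/m^*$. Consider all pairs $(\mathbf u,\mathbf q)$ with $\|\mathbf u\|\le\sigma$ on $[0,t_f]$ and $\mathbf q$ on the surface. No terminal condition is imposed on the resulting path $\mathbf r$.

We claim that no pair has both $\mathbf y\triangleq\mathbf r-\mathbf q\in\operatorname{int}K$ on $[0,t_f]$ and $\mathbf q^*\cdot(\mathbf q^*-\mathbf q)>0$. Suppose that one does. Extend $\mathbf y$ linearly for a short time $\Delta t$, and multiply the extension by a smooth cutoff so that it comes to rest at the apex. Define

$$\mathbf q_\lambda=(1-\lambda)\mathbf q^*+\lambda\mathbf q,\qquad \mathbf r_\lambda=\mathbf q_\lambda+(1-\lambda)(\mathbf r^*-\mathbf q^*)+\lambda\mathbf y$$

This path can be flown with the schedule $\Gamma$ up to $t_f$. For small $\lambda>0$ it can be flown with $\Gamma=\rho_2$ afterward, since $w<1$. The fuel suffices if $\Delta t$ is small. Since $\|\mathbf q_\lambda\|<\|\mathbf q^*\|$ for small $\lambda$, this contradicts optimality.

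The points $(\mathbf r-\mathbf q,\ \mathbf q^*\cdot(\mathbf q^*-\mathbf q))$ therefore form a convex subset of $C([0,t_f];\mathbb R^3)\times\mathbb R$ that misses the open cone $\{\mathbf y:\mathbf y(t)\in\operatorname{int}K\ \forall t\}\times(0,\infty)$. Separation gives a $K^*$-valued measure $\boldsymbol\nu$ and a number $c\ge0$, not both zero, such that for all pairs

$$\int(\mathbf r-\mathbf q)\cdot d\boldsymbol\nu+c\,\mathbf q^*\cdot(\mathbf q^*-\mathbf q)\le0$$

Varying $\mathbf q$ gives $\bar{\boldsymbol\nu}_h=-c\,\mathbf q^*$, so $\boldsymbol\nu\ne0$. The pair $(\mathbf u^*,\mathbf q^*)$ gives $\int(\mathbf r^*-\mathbf q^*)\cdot d\boldsymbol\nu=0$. Varying $\mathbf u$ then gives $\mathbf u^*=\sigma\mathbf p/\|\mathbf p\|$ almost everywhere on $[0,t_c]$. Thus $\sigma\le\Gamma^*/m^*$ there, which forces $\Gamma^*=\rho_2$ and $\sigma=a$.

If $c=0$, equality holds in Lemma 1 for every trajectory, and only one site is reachable. □

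### B. Rotation of Critical Trajectories

For a critical trajectory,

$$\mathbf x''=\mathbf u+\mathbf g,\qquad \mathbf p''=\boldsymbol\nu,\qquad \mathbf x(0)=\mathbf x'(0)=\mathbf p(0)=\mathbf 0$$

where the argument is now $\tau$. For $\tau>0$, the measure $\boldsymbol\nu$ is carried by the contact times and points along the inward unit normal $\mathbf n$ of $K$. Hence

$$\mathbf x_h''=\frac a{\|\mathbf p\|}\mathbf p_h,\qquad \mathbf p_h''=-\mathbf x_h\,\eta\tag{4}$$

where $\eta\ge0$ is a locally finite measure on $(0,t_f]$. The sign argument that follows is classical for fourth-order equations [10].

*Lemma 3.* A critical trajectory either lies in a vertical plane parallel to $\bar{\boldsymbol\nu}$ or is a corkscrew. In the second case, $L=\mathbf e_1\cdot(\mathbf x\times\mathbf x')$ and $M=\mathbf e_1\cdot(\mathbf x\times\mathbf p)$ are nonzero and of the same sign for $\tau>0$.

*Proof:* For a horizontal unit vector $\mathbf e$, put $\xi=\mathbf e\cdot\mathbf x$ and $\omega=\mathbf e\cdot\mathbf p$. By Eq. (4),

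$$\omega\xi'-\omega'\xi=\int_0^\tau\frac a{\|\mathbf p\|}\,\omega^2\,d\tau+\int_{(0,\tau]}\xi^2\,d\eta$$

If $L$ or $M$ vanishes at some $\tau_0>0$, we can choose $\mathbf e$ so that $\xi=\xi'=0$ or $\xi=\omega=0$ there. The left side then vanishes, so $\omega=\xi=0$ on $[0,\tau_0]$. By Eq. (4) and Gronwall's inequality, the same holds on $[0,t_f]$. The trajectory lies in a plane normal to $\mathbf e$, and $\mathbf e\cdot\bar{\boldsymbol\nu}=0$.

Otherwise, $L$ and $M$ never vanish. They have the same sign because $L'=aM/\|\mathbf p\|$ and $L(0)=0$. Since $\theta'=L/\|\mathbf x_h\|^2$, the bearing is strictly monotone.

Suppose that the bearing is bounded. Then every $\xi$ has a strict sign near $\tau=0$. Choose $\mathbf e$ orthogonal to $\mathbf p'(0^+)$ and such that $\xi>0$ near $\tau=0$. There $\omega''\le0$ and $\omega(0)=\omega'(0^+)=0$, so $\omega\le0$. This gives $\xi''\le0$ and hence $\xi\le0$, a contradiction. □

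*Theorem 1.* Let $\mathbf r^*$ solve Problem 2 with positive landing error and $m(t_f)>m_{\rm dry}$. Assume that more than one site is reachable and that $\mathbf e_1\cdot(\mathbf r_0\times\dot{\mathbf r}_0)\ne0$. Then at least one of the following holds.

a) There is a time $t_c<t_f$ such that unlimited thrust and fuel after $t_c$ would not reduce the landing error.

b) The trajectory $\mathbf r^*$ is a critical corkscrew and is the unique solution of Problems 1 and 2.

*Proof:* Lemma 2 gives a certificate with $c>0$. If $t_c<t_f$, then Lemma 1 gives statement a. If $t_c=t_f$, it gives uniqueness. In the planar case of Lemma 3, the plane passes through $\mathbf q^*$ and is parallel to $\bar{\boldsymbol\nu}_h=-c\,\mathbf q^*$, so it contains the target. This contradicts the assumption on $\mathbf r_0$ and $\dot{\mathbf r}_0$. □

## IV. Corkscrew Landings

We now determine when critical corkscrews exist.

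### A. Motion on the Cone

Consider a full-thrust path on $\partial K$. Write $\mathbf x=\epsilon^2\boldsymbol\ell$, where $\boldsymbol\ell$ is the unit vector up the generator. We use the orthonormal frame $(\boldsymbol\ell,\mathbf e_\theta,\mathbf n)$, in which $\mathbf e_\theta$ is the direction of increasing bearing. Define $s$, $v$, and $\Omega$ by

$$d\tau=\epsilon\,ds,\qquad \mathbf x'=\epsilon(v\boldsymbol\ell+\Omega\,\mathbf e_\theta)$$

With a subscript $s$ denoting $d/ds$,

$$\epsilon_s=\tfrac12v\epsilon,\qquad \theta_s=\Omega/\cos\gamma,\qquad \boldsymbol\ell_s=\Omega\,\mathbf e_\theta,\qquad (\mathbf e_\theta)_s=\Omega(\mathbf n\tan\gamma-\boldsymbol\ell)$$

Differentiating $\mathbf x'$ gives $\mathbf u=\mathbf U+v_s\boldsymbol\ell+\Omega_s\mathbf e_\theta$, where

$$U_\ell=g\sin\gamma+\tfrac12v^2-\Omega^2,\qquad U_\theta=\tfrac32v\Omega,\qquad U_n=g\cos\gamma+\Omega^2\tan\gamma$$

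Let $\mathbf p$ be a positive multiple of $\mathbf u$ with $P\triangleq\mathbf p\cdot\boldsymbol\ell>0$, and put $\chi=u_\theta/u_\ell$. Then

$$u_\ell=\sqrt{\frac{a^2-U_n^2}{1+\chi^2}}\tag{5}$$

Three quantities are associated with rotation, scaling, and time translation:

$$\mathcal N=\mathbf e_1\cdot(\mathbf x'\times\mathbf p-\mathbf x\times\mathbf p'),\qquad \mathcal I=\mathbf p\cdot\mathbf x'-2\mathbf p'\cdot\mathbf x,\qquad H=\mathbf p\cdot\mathbf x''-\mathbf p'\cdot\mathbf x'$$

They satisfy

$$\mathcal N'=-\mathbf e_1\cdot(\mathbf x\times\mathbf p''),\qquad \mathcal I'=H-2\mathbf p''\cdot\mathbf x\tag{6}$$

Put $I=\mathcal I/(\epsilon P)$ and $E=U_n\tan\gamma/u_\ell-1$. Since

$$\mathbf p_s\cdot\boldsymbol\ell=P_s-\chi\Omega P,\qquad \mathbf p_s\cdot\mathbf e_\theta=(\chi P)_s-\Omega EP$$

we obtain

$$\kappa\triangleq P_s/P=\tfrac12(v+3\chi\Omega-I),\qquad \mathcal N=\epsilon P\cos\gamma\,[(v-\kappa)\chi+2\Omega E-\chi_s]$$

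When $\mathcal N=0$, substitution gives

$$\mathbf p_s\cdot\mathbf e_\theta=P(v\chi+\Omega E),\qquad H=P\left(v_s+\chi\Omega_s+\tfrac12vI\right)\tag{7}$$

The equations of motion, together with the conditions $\mathcal N=0$ and $\mathcal I'=H$, are therefore

$$\begin{aligned}v_s&=u_\ell-U_\ell\\ \Omega_s&=\chi u_\ell-U_\theta\\ \chi_s&=(v-\kappa)\chi+2\Omega E\\ I_s&=v_s+\chi\Omega_s-\kappa I\end{aligned}\tag{8}$$

Conversely, from a solution of Eq. (8) we recover $\epsilon$, $\theta$, and $P$ by quadrature. By Eq. (6), the resulting $\mathbf p''$ is parallel to $\mathbf n$.

### B. Self-Similar Spirals

For constant $a$, the equilibria of Eq. (8) with $v,\Omega>0$ are logarithmic spirals. To describe them, define

$$\psi(k)=\frac{8(k-1)}{3(2k-1)(k+2)},\qquad \phi(k)=\tfrac9{16}k(k+2)\psi(k)^2$$

$$W(k)=\frac{1-\psi(k)\tan^2\gamma}{\sqrt{1+\phi(k)\tan^2\gamma}},\qquad w_*(\gamma)=\inf_{k>1}W(k)\tag{9}$$

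We have $W(1)=1$ and $W(\infty)=\cos\gamma$. Differentiation in $k$ gives

$$(2\psi+\phi)'=\frac{8(k+1)(k^2+7k-5)}{3(2k-1)^3(k+2)^2},\qquad \psi\phi'-2\phi\psi'=\tfrac98(k+1)\psi^3$$

It follows that $-W'(k)$ has the sign of

$$(1-8\tan^2\gamma)j^3+12j^2+30j+9,\qquad j=k-1$$

This cubic has at most one positive root. Hence $W'<0$ until $W$ reaches its infimum, and $w_*=\cos\gamma$ if $\sin\gamma\le1/3$. Also, $1/\max\psi=3(7+2\sqrt6)/8$. Thus $w_*\le0$ exactly when $\tan^2\gamma$ is at least this number, that is, for $\gamma\ge64.66\ldots^\circ$.

For $v,\Omega>0$, set

$$b=\tfrac12v^2\sin\gamma,\qquad Y=\frac b{g+b},\qquad \beta=\frac{2\Omega}{v\cos\gamma},\qquad k=\tfrac23(1+\beta^2)\tag{10}$$

*Lemma 4.* Suppose that $v,\Omega>0$, $\mathbf u=\mathbf U$, $U_\ell>0$, and $I=0$. Then $\chi_s$ has the sign of $\psi(k)\tan^2\gamma-Y$, and

$$\frac ga=\frac{1-Y}{\sqrt{1+\frac9{16}k(k+2)Y^2\cot^2\gamma}}\tag{11}$$

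For each $k>1$ with $W(k)>0$, the choice $Y=\psi(k)\tan^2\gamma$ gives an equilibrium of Eq. (8). It has $g/a=W(k)$, $u_\ell>0$, $\chi>0$, and $\kappa=kv/2$.

*Proof:* The vertical, outward, and azimuthal components of $\mathbf U$ are

$$g+b,\qquad \left(1-\tfrac12\beta^2\right)b\cot\gamma,\qquad \tfrac32\beta b\cot\gamma$$

Taking the norm gives Eq. (11). Substituting $\chi=U_\theta/U_\ell$ in Eq. (8) gives

$$\begin{aligned}\frac{U_\ell^2\chi_s}{\Omega b\cot\gamma}&=\left(\beta^2-\tfrac12\right)\frac{U_\ell}{\cos\gamma}-\tfrac{27}8\beta^2b\cot\gamma\\&=\left(\beta^2-\tfrac12\right)(g+b)\tan\gamma-\tfrac18(4\beta^2+1)(\beta^2+4)\,b\cot\gamma\end{aligned}$$

The last expression is a positive multiple of $\psi(k)\tan^2\gamma-Y$.

The two expressions on the right are equal whatever the sign of $U_\ell$. If they vanish and $k>1$, the first shows that $U_\ell>0$ and $\chi\Omega=\frac29(\beta^2-\frac12)v$. This gives $\kappa=kv/2$. □

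*Lemma 5.* At an equilibrium of Lemma 4 with $W'(k)<0$, the Jacobian of Eq. (8) has one positive and three negative eigenvalues.

*Proof:* Let $F_1,F_2,F_3$ be the first three right sides at $I=0$, and let $D=\det\partial(F_1,F_2,F_3)/\partial(v,\Omega,\chi)$. Using Eq. (5) and $F_2=F_3=0$, we find at the equilibrium

$$d(F_1+\chi F_2)=-\left(\kappa+\tfrac12v\right)(dv+\chi\,d\Omega)$$

The covectors $dv+\chi\,d\Omega$ and $dI$ therefore span an invariant space, with eigenvalues $-(\kappa+v/2)$ and $-\kappa$. Subtracting the first row and $\chi$ times the second row from the fourth shows that the full determinant is $-\kappa D$. The other two eigenvalues have product $-D/(\kappa+v/2)$, so it suffices to prove $D>0$.

Treat $(v,\Omega,\chi,u_\ell)$ as independent variables, and let $F_4=u_\ell^2(1+\chi^2)+U_n^2$. Then

$$\det(dF_1,dF_2,dF_3,dF_4)=2u_\ell(1+\chi^2)D$$

Next, replace the last row by $v\,d\Omega-\Omega\,dv$. To evaluate this determinant, replace its first column by the derivative along $(v,\Omega,0,2u_\ell)$, which multiplies it by $v$. Expanding along the last row and canceling $v$ gives

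$$\det\begin{pmatrix}2g\sin\gamma&0&1\\0&u_\ell&\chi\\-4g\Omega\sin\gamma/u_\ell&\ \frac12v-3\chi\Omega\ &-2\Omega(E+1)/u_\ell\end{pmatrix}=3g\Omega\chi^2\sin\gamma$$

where we have used $F_3=0$. Along the curve of equilibria, $F_1=F_2=F_3=0$ and $F_4=a^2$. Cramer's rule therefore gives

$$2u_\ell(1+\chi^2)\,D\,v^2\,\frac{d(\Omega/v)}{dk}=3g\Omega\chi^2\sin\gamma\,\frac{d(a^2)}{dk}$$

Both derivatives are positive, by Eq. (10) and $a=g/W(k)$. Hence $D>0$. □

### C. Existence on an Open Set

We use two standard theorems. A hyperbolic equilibrium of a smooth system has a local unstable manifold that depends smoothly on parameters, and solutions on this manifold converge exponentially in backward time [11]. A continuous injective map from an open subset of $\mathbb R^n$ to $\mathbb R^n$ has open image [12, Theorem 2B.3].

The following is the main result of this paper.

*Theorem 2.* Suppose that $w_*(\gamma)<w<1$. Then there is a nonempty open set of initial states $(\mathbf r_0,\dot{\mathbf r}_0)\in\mathbb R^6$ for which the following hold.

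1) Problems 1 and 2 have the same unique solution. It uses full thrust, has positive landing error, and has $m(t_f)>m_{\rm dry}$. No other trajectory lands at the same site.

2) The solution is a critical corkscrew. It is strictly inside the cone until its first contact and remains on the cone afterward.

3) As $\tau\to0$,

$$\mathbf e_1\cdot\mathbf r\sim\tfrac12b\tau^2,\qquad \theta=\theta_0+\beta\ln\tau+o(1)$$

Here $k>1$ is the smallest root of $W(k)=m(t_f)g/\rho_2$, and $b$ and $\beta=\sqrt{(3k-2)/2}$ belong to the corresponding equilibrium of Lemma 4.

*Proof:* We construct a seven-parameter family of certified trajectories, allowing the initial mass to vary.

*Step 1: the arc on the cone.* Let the touchdown mass $m_f$ be a parameter close to $m_{\rm wet}$. The smallest root of $W(k)=m_fg/\rho_2$ has $W'(k)<0$ and depends smoothly on $m_f$. Put $\Lambda=\tau/\epsilon$, and append to Eq. (8) the equations

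$$\epsilon_s=\tfrac12v\epsilon,\qquad \Lambda_s=1-\tfrac12v\Lambda,\qquad a=\frac{\rho_2}{m_f+\alpha\rho_2\Lambda\epsilon}$$

This autonomous system in six variables includes the mass change exactly. It has the equilibrium of Lemma 4, with $\epsilon=0$ and $\Lambda=2/v$. The Jacobian is block triangular, and its two new eigenvalues are $\pm v/2$.

By Lemma 5, the equilibrium is hyperbolic and has a two-dimensional unstable manifold. Since $d\epsilon$ is a left eigenvector with a positive eigenvalue, $\epsilon$ is one of the local coordinates on this manifold.

Choose a point with $\epsilon>0$ on the manifold, close to the equilibrium, and put $\tau_1=\Lambda\epsilon$. Assign it a bearing $\theta_1$ and the value $P=1$, and follow the solution as $s\to-\infty$. This gives a full-thrust path on the cone for $0<\tau\le\tau_1$, with $\mathbf x,\mathbf x'\to\mathbf 0$. Exponential convergence gives statement 3. It also shows that $P$ is comparable to $\tau^k$ and that $\|\mathbf p'\|=O(\tau^{k-1})$.

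By Sec. IV.A, $\mathbf p''=\mu\mathbf n$ for some function $\mu$. Let $p_1=\mathbf e_1\cdot\mathbf p$. The quantity

$$\frac{\epsilon^2\mu\cos\gamma}{p_1}=\frac{(p_1)_{ss}-\frac12v(p_1)_s}{p_1}$$

is a smooth function of the six variables and $m_f$. At the equilibrium it equals $\kappa(\kappa-v/2)>0$. Hence $\mu>0$ along the whole arc, and $\int\mu\,d\tau=p_1'(\tau_1)/\cos\gamma$ is finite.

*Step 2: the initial arc.* Add an atom $\zeta\mathbf n$, with $\zeta>0$, to $\mathbf p''$ at $\tau_1$. Continue for a time $\delta$ with $\mathbf p''=\mathbf 0$ and $\mathbf u=a\mathbf p/\|\mathbf p\|$. The clearance

$$f=\mathbf e_1\cdot\mathbf x\cos\gamma-\|\mathbf x_h\|\sin\gamma$$

satisfies $f=f'=f''=0$ at $\tau_1$, and

$$f'''(\tau_1^+)=\frac{a\zeta}{\|\mathbf p\|}\left(1-\frac{(\mathbf n\cdot\mathbf p)^2}{\|\mathbf p\|^2}\right)>0\tag{12}$$

This arc is therefore strictly inside the cone for $0<\delta<\delta_0$, where $\delta_0$ is locally uniform in the other parameters. The measure $\boldsymbol\nu=\mathbf p''$ is a certificate with $t_c=t_f=\tau_1+\delta$.

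*Step 3: the target.* We have $\bar{\boldsymbol\nu}=\mathbf p'(\tau_1^-)+\zeta\mathbf n$. By Eq. (7), its $\mathbf e_\theta$ component is $(v\chi+\Omega E)/\epsilon$. The numerator is close to its equilibrium value $(v+\kappa)\chi/2>0$, so $\bar{\boldsymbol\nu}_h\ne\mathbf 0$.

For any $d>0$, place the site at $\mathbf q=-d\,\bar{\boldsymbol\nu}_h/\|\bar{\boldsymbol\nu}_h\|$. If $m_f>m_{\rm dry}$, Lemma 1 shows that the constructed trajectory is the unique solution for its initial state and mass. It is a corkscrew because $\Omega>0$ and $\beta>0$.

*Step 4: openness.* The parameters are $m_f$, two coordinates on the unstable manifold, $\theta_1$, $\zeta$, $\delta$, and $d$. The map from these seven parameters to $(\mathbf r_0,\dot{\mathbf r}_0,m(0))\in\mathbb R^7$ is continuous.

This map is also injective. By uniqueness, the data determine the trajectory, and hence $d$, $m_f$, $\delta$, $\tau_1$, and $\theta_1$. The arc on the cone determines $\epsilon$, $\Lambda$, $v$, $\Omega$, and $\chi$. The third line of Eq. (8) then determines $I$, since $\chi>0$, and Eq. (12) determines $\zeta$. The image is therefore open.

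It remains to match the prescribed wet mass. The local unstable manifolds have uniform size for $m_f$ near $m_{\rm wet}$. We can thus choose $m_f\in(m_{\rm dry},m_{\rm wet})$ and a point with $m_f+\alpha\rho_2\tau_1=m_{\rm wet}$. A small change in $m_f$ gives $m_f+\alpha\rho_2(\tau_1+\delta)=m_{\rm wet}$ with $0<\delta<\delta_0$. The slice of the image at $m(0)=m_{\rm wet}$ is the required open set. □

*Remark 1.* On this set, the second stage of the algorithm in [1] has only one feasible trajectory, whatever cost it uses. The single-contact hypothesis of [1] fails, but the relaxation is still lossless. Since $\mathbf u\in K^*$, the conclusion survives a pointing constraint about the vertical with half-angle at least $\gamma$.

Repeated circling is also forced when the target is reachable.

*Corollary 1.* Suppose that $w_*(\gamma)<w<1$ and $\rho_1<m_{\rm dry}g$. For every $N$, there is a nonempty open set of initial states from which Problem 1 has zero landing error and every trajectory to the target circles it at least $N$ times. In particular, this holds for any minimum-fuel trajectory.

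*Proof:* Translate a corkscrew $\mathbf r^*$ from Theorem 2 so that it lands at the target. Perturb its initial state by $\lambda(\mathbf y_0,\mathbf y_1)$, with $(\mathbf y_0,\mathbf y_1)$ in a small open ball about $(\mathbf e_1,\mathbf 0)$.

Consider the path $\mathbf r^*+\lambda h(t)(\mathbf y_0+t\mathbf y_1)$, where the smooth cutoff $h\ge0$ equals one on $[0,t_f]$ and vanishes shortly afterward. This path stays in $K$ and reaches the target. For small $\lambda>0$, its thrust after $t_f$ is close to the weight, which lies strictly between $\rho_1$ and $\rho_2$. It is therefore feasible for Problem 1.

For any trajectory from the perturbed state to the target, Eq. (2) holds with its left side replaced by $\lambda\int(\mathbf y_0+t\mathbf y_1)\cdot d\boldsymbol\nu$. By Eq. (3),

$$\int_0^{t_f}\|\mathbf p\|\,\|\mathbf u-\mathbf u^*\|^2dt=O(\lambda)$$

All such trajectories thus converge uniformly to $\mathbf r^*$ on each $[0,t_1]$ with $t_1<t_f$. Choose $t_1$ so that $\mathbf r^*$ has made $N+1$ turns, and then choose $\lambda$ small. □

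### D. Necessary Conditions

*Theorem 3.* Suppose that a critical corkscrew exists.

1) Then $w>\cos2\gamma/\cos\gamma$.

2) If it remains on the cone during some final time interval, then $w>w_*(\gamma)$.

*Proof:* Suppose that $w\le\cos2\gamma/\cos\gamma$. Any two vectors of $K^*$ make an angle of at most $2\gamma$. For every inward unit normal $\mathbf n$ and every $t>0$, we therefore have

$$\mathbf n\cdot\mathbf x''\ge a\cos2\gamma-g\cos\gamma>0$$

Hence $\mathbf x\in\operatorname{int}K$ for $\tau>0$, and $\boldsymbol\nu$ is a single atom at touchdown. The thrust direction is constant and the trajectory is planar. This proves statement 1. For statement 2, see the Appendix. □

Thus, for $w<1$, critical corkscrews that finish by sliding on the cone exist if and only if $w>w_*(\gamma)$.

*Remark 2.* In the range $\cos2\gamma/\cos\gamma<w\le w_*(\gamma)$, we have not excluded critical corkscrews that leave the cone and return infinitely often. The necessary conditions do not cover noncritical solutions. The construction in Theorem 2 is local and gives no lower bound on the size of the open set.

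## V. Numerical Example

The table evaluates the two bounds on the initial thrust-to-weight ratio $1/w>1$. Corkscrews are optimal on an open set below the first bound. No critical corkscrew exists at or above the second.

| $\gamma$ | $4^\circ$ | $15^\circ$ | $30^\circ$ | $45^\circ$ | $60^\circ$ | $\ge64.7^\circ$ |
|---|---|---|---|---|---|---|
| Theorem 2 | 1.0024 | 1.035 | 1.158 | 1.508 | 4.18 | $\infty$ |
| Theorem 3, statement 1 | 1.0074 | 1.115 | 1.732 | $\infty$ | $\infty$ | $\infty$ |

The Mars lander of [1] has $m_{\rm wet}=1905$ kg, $\rho_2=13{,}260$ N, and $g=3.7114$ m/s², so $1/w=1.875$. With the $4^\circ$ glide slope used there, it has no critical corkscrews. Under the hypotheses of Theorem 1, its landing error is then always decided before touchdown.

Theorem 2 applies to the same lander once $\gamma$ exceeds about $51^\circ$. At $\gamma=60^\circ$, with a touchdown mass close to $m_{\rm wet}$, Eqs. (9) and (10) give

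$$k\approx1.27,\qquad \beta\approx0.95,\qquad b\approx2.8\ \text{m/s}^2$$

The thrust settles at about $21^\circ$ from the vertical, and its azimuth rotates at the unbounded rate $\beta/\tau$. In the limit, each turn is shorter than the preceding one by the factor $e^{2\pi/\beta}$, which is about 700. A uniform grid of a few dozen time steps would therefore resolve less than one turn of this spiral.

## VI. Conclusions

In this paper, we have shown that the minimum-landing-error trajectory need not have a final direction of approach. When the thrust-to-weight ratio lies between one and an explicit threshold, there is an open set of initial states for which the closest reachable site can be reached only by circling it infinitely often. The threshold is exact for critical trajectories that finish by sliding on the cone, and it is infinite for glide slopes of $64.7^\circ$ or more. For these initial states, a bound on the turning rate of the thrust vector excludes the optimum. The remedy must then come from accepting a larger landing error, since the second stage has no other trajectory to choose.

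## Appendix: Exactness of the Threshold for Sliding Corkscrews

We prove statement 2 of Theorem 3. Suppose that $w\le w_*$, and let $a_f=a(t_f)$. Then

$$g/a_f<w_*\le\cos\gamma\tag{A1}$$

All estimates below are for small $\tau$, where the trajectory is on the cone.

*Step 1: the reduced equations hold.* By Lemma 3 and a reflection, we may assume that $\Omega>0$ and $B\triangleq\mathbf p\cdot\mathbf e_\theta>0$. Since $\mathbf p'\in K^*$,

$$P'=\mathbf p'\cdot\boldsymbol\ell+\Omega B/\epsilon>0$$

so $P>0$. The measure $\mathbf p''$ is parallel to $\mathbf n$, and $\mathcal N$, $\mathcal I$, and $H$ tend to zero at touchdown. Equation (6) gives $\mathcal N=0$ and $\mathcal I'=H$, so Eqs. (7) and (8) hold.

Since $\mathbf x'\cdot\mathbf n=0$, we also have $H'=a'\|\mathbf p\|$. The component $p_1=\mathbf e_1\cdot\mathbf p$ increases with $\tau$, and $p_1\le\|\mathbf p\|\le p_1/\cos\gamma$. Therefore

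$$H=O(\tau\|\mathbf p\|),\qquad \mathcal I=O(\tau^2\|\mathbf p\|)\tag{A2}$$

*Step 2: compactness.* By Eq. (A1), $\mathbf e_1\cdot\mathbf x''\ge a\cos\gamma-g$ is bounded below by a positive constant. Hence $\epsilon$ is comparable to $\tau$, and $v$ stays between positive constants. In particular, $s\to-\infty$ as $\tau\to0$. The bound $U_n\le a$ shows that $\Omega$ is bounded.

The tangential thrust $A=\sqrt{a^2-U_n^2}$ is bounded away from zero. To see this, suppose that $A$ and $\tau$ are both small. Then $\Omega^2\tan\gamma$ is close to $a_f-g\cos\gamma>0$, so $\Omega_s\le A-\frac32v\Omega$ is below a negative constant. Thus

$$(A^2)_s=2aa_s-4U_n\Omega\,\Omega_s\tan\gamma$$

is above a positive constant. As $s$ decreases, $A^2$ would become negative, which is impossible.

*Step 3: the limit system.* Put $\varphi=\arctan\chi\in(0,\pi/2)$. Equation (8) becomes

$$\begin{aligned}v_s&=A\cos\varphi-U_\ell,\qquad \Omega_s=A\sin\varphi-U_\theta\\ \varphi_s&=\tfrac12(v+I)\sin\varphi\cos\varphi-\tfrac32\Omega\sin^2\varphi+2\Omega\cos\varphi\left(\frac{U_n\tan\gamma}A-\cos\varphi\right)\end{aligned}\tag{A3}$$

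Since $P=\|\mathbf p\|(A/a)\cos\varphi$, Eqs. (7) and (A2) give

$$I\cos\varphi=O(\tau),\qquad v_s\cos\varphi+\Omega_s\sin\varphi=O(\tau)$$

Let $\Sigma$ be the compact set of limit points of $(v,\Omega,\varphi)$ as $s\to-\infty$. Apply the Arzelà–Ascoli theorem to translates of the solution. It shows that every point of $\Sigma$ lies on a complete solution in $\Sigma$ of Eq. (A3) with $a=a_f$ and $I=0$. Along these solutions,

$$v_s\cos\varphi+\Omega_s\sin\varphi=0\tag{A4}$$

We have $\varphi<\pi/2$ on $\Sigma$. Indeed, at a point with $\varphi=\pi/2$, the angle would be maximal, so $\varphi_s=-\frac32\Omega=0$. Then $\Omega=0$ and $\Omega_s=A>0$, which contradicts $\Omega\ge0$ on the complete solution.

Choose a point of $\Sigma$ at which $\Omega$ is least. There $\Omega_s=0$, and Eq. (A4) gives $v_s=0$. Hence $\mathbf u=\mathbf U$ and

$$0\le\Omega_{ss}=A\cos\varphi\,\varphi_s$$

*Step 4: the least value is not positive.* If $\Omega>0$, then $\chi_s\ge0$, and Lemma 4 gives $0<Y\le\psi(k)\tan^2\gamma$. In particular, $k>1$. The right side of Eq. (11) is positive and decreasing in $Y$ on $(0,1)$, and $W(k)\le0$ if $\psi(k)\tan^2\gamma\ge1$. In either case $g/a_f\ge W(k)\ge w_*$, which contradicts Eq. (A1).

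*Step 5: the least value is not zero.* If $\Omega=0$, then $\chi=0$ and $u_\ell=g\sin\gamma+v^2/2$. This is an equilibrium of the limit system, corresponding to straight descent along a generator. Its linearization has the eigenvalue $-v$ in the $v$ direction. In the variables $(\Omega,\chi)$ it has the block

$$\begin{pmatrix}-\frac32v&u_\ell\\-v^2/u_\ell&\frac12v\end{pmatrix}\tag{A5}$$

with the double eigenvalue $-v/2$. The equilibrium is thus exponentially stable for increasing $s$.

The actual solution comes arbitrarily close to this equilibrium at arbitrarily negative $s$, and the perturbation of the limit system tends to zero. A quadratic Lyapunov function then shows that the solution stays in any prescribed neighborhood of the equilibrium on some half-line $(-\infty,s_0]$.

On this half-line, the second and third lines of Eq. (8) form a homogeneous linear system for $(\Omega,\chi)$. Its matrix is uniformly close to the stable matrix (A5), so its only solution that is bounded as $s\to-\infty$ is zero. This contradicts $\Omega>0$ and completes the proof. □

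## References

[1] Blackmore, L., Açıkmeşe, B., and Scharf, D. P., "Minimum-Landing-Error Powered-Descent Guidance for Mars Landing Using Convex Optimization," *Journal of Guidance, Control, and Dynamics*, Vol. 33, No. 4, 2010, pp. 1161–1171.

[2] Açıkmeşe, B., and Ploen, S. R., "Convex Programming Approach to Powered Descent Guidance for Mars Landing," *Journal of Guidance, Control, and Dynamics*, Vol. 30, No. 5, 2007, pp. 1353–1366.

[3] Leparoux, C., Hérissé, B., and Jean, F., "Structure of Optimal Control for Planetary Landing with Control and State Constraints," arXiv:2204.06794, 2022.

[4] Frenkel, R., and Shaferman, V., "Optimal Powered Descent Guidance with Pyramid-Shaped Approach-Angle Constraints," arXiv:2606.17280, 2026.

[5] Zelikin, M. I., and Borisov, V. F., *Theory of Chattering Control*, Birkhäuser, Boston, 1994.

[6] Chukanov, S. V., and Milyutin, A. A., "Qualitative Study of Singularities for Extremals of Quadratic Optimal Control Problem," *Russian Journal of Mathematical Physics*, Vol. 2, No. 1, 1994, pp. 31–48.

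[7] Manita, L., and Ronzhina, M., "On Properties of Optimal Controls for an Inverted Spherical Pendulum," arXiv:1909.04708, 2019.

[8] Ronzhina, M. I., and Manita, L. A., "Spiral-Like Extremals near a Singular Surface in a Rocket Control Problem," *Regular and Chaotic Dynamics*, Vol. 28, No. 2, 2023, pp. 148–161.

[9] Robbins, H., "Junction Phenomena for Optimal Control with State-Variable Inequality Constraints of Third Order," *Journal of Optimization Theory and Applications*, Vol. 31, 1980, pp. 85–99.

[10] Leighton, W., and Nehari, Z., "On the Oscillation of Solutions of Self-Adjoint Linear Differential Equations of the Fourth Order," *Transactions of the American Mathematical Society*, Vol. 89, 1958, pp. 325–377.

[11] Hirsch, M. W., Pugh, C. C., and Shub, M., *Invariant Manifolds*, Springer, Berlin, 1977.

[12] Hatcher, A., *Algebraic Topology*, Cambridge Univ. Press, Cambridge, 2002.
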